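# When Is Omniscience Optimal for Multiple Private Key Generation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cellular source model, several terminals each agree on a key with a base station, and each key must be hidden from all other terminals. The standard omniscience scheme lets the base station recover the quantized observations and then hashes them. We determine exactly when this scheme attains the capacity region, for any number of terminals and all discrete or continuous sources with a positive joint density and finite mutual informations. It does so if and only if its rate region already meets the cut-set bound. For two keys and a helper, this means that the two key terminals are conditionally independent either given the helper, or given the helper and the base station. The proof hides one genuine hash value among exponentially many decoys, which lets the base station evaluate a function of inputs it does not learn, at negligible cost in key. The resulting gain is strictly positive but may be very small. For a family of Gaussian sources at high signal-to-noise ratio, we find the exact order of the gain and show that it requires the base station to speak.

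## I. Introduction

Maurer [1] and Ahlswede and Csiszár [2] showed that correlated observations can be turned into a secret key by public discussion. Csiszár and Narayan [3] solved the single-key problem for many terminals, including helpers from whom the key must be concealed. Their scheme first communicates until the key terminals know all observations, and then applies privacy amplification. Nitinawarat and Narayan [4] treated Gaussian sources by quantization.

Much less is known when several keys must be concealed from one another's holders. Ye and Narayan [5] gave inner and outer bounds for two terminals that each share a private key with a third. Their bounds coincide when a common function renders the two terminals conditionally independent. Salimi, Salmasizadeh and Aref [6] studied one-way versions and solved the case in which the two terminals are conditionally independent given the third. Zhang, Liang, Lai and Shamai [7] considered a helper under other secrecy requirements. Zhou [8] analyzed the omniscience scheme for continuous sources with strong secrecy and any number of terminals. For a base station observing $A_0$, key terminals observing $A_1,A_2$, and a helper observing $A_3$, his inner bound has the sum constraint
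$$R_1+R_2\le I(A_0;A_1,A_2|A_3)-I(A_1;A_2|A_3).$$
He proved that it is tight under the Markov chain $A_1-A_3-A_2$ and asked for the capacity region in general.

These results leave open whether the subtracted term is a real cost or a defect of the scheme. In this paper we show that, for sources with a positive density, the scheme is optimal only in the cases certified by the cut-set bound.

The obstacle can be described simply. A public bit from terminal 1 improves on omniscience if the other terminals can predict it better than the base station can. When the base station is the better informed party, terminal 1 cannot compute such a bit alone. We show that a suitable bit does exist as a randomized function of *all* observations, including that of the base station. The main work is to deliver it to terminal 1 without spending more key than it saves.

### A. Main Contributions

First, we derive the output statistics of distributed hashing with decoys (Lemma 2). The base station delivers a function of the terminals' inputs to one terminal, while the terminals' messages look almost uniform to it. Its own reply reveals essentially no more than the delivered value.

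Second, we give a necessary and sufficient condition for the inner bound of [8] to be the capacity region (Theorems 3 and 4). We assume finite mutual informations and a condition on common functions that holds for every positive density. In particular, the inner bound is strictly suboptimal for almost every Gaussian source and almost every finite source.

Third, for a Gaussian family we obtain an explicit gain and a converse of the same order at high signal-to-noise ratio (Theorem 5).

Several ingredients have precedents. Accounting for each public message by a difference of mutual informations, and the use of an auxiliary receiver in a converse, follow Gohari and Anantharam [9]. Our decoys recall Rivest's chaffing [10], and estimate (14) is the classical form of the convex-split calculation [11]. The Gaussian scheme uses a common linear hash, as do Körner and Marton [12].

### B. Organization of the Paper

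Section II presents the hashing lemma and Section III the main results. Sections IV and V prove the theorems, and Section VI concludes. Supporting lemmas are proved in the appendix.

### Notation

Logarithms are natural, $[k]=\{1,\dots,k\}$, and $r(\mathcal U)=\sum_{t\in\mathcal U}r_t$. All alphabets are standard Borel. A *quantization* is a finite-valued measurable function. The phrase "function of" is understood almost surely, and $\|\cdot\|$ is the $L^2$ norm. The *bias* of a bit is the probability of 1 minus the probability of 0.

## II. Output Statistics of Hash Functions with Decoys

### A. Preliminary

For $M$ with values in a finite set $\mathcal M$, write
$$C(M|E):=\log|\mathcal M|-H(M|E).$$
This is the divergence of $M$ from being uniform and independent of $E$. It obeys the chain rule and does not decrease under further conditioning.

If the laws of $(M,E)$ and $(M',E')$ are at total variation distance $\epsilon$, then
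$$|C(M|E)-C(M'|E')|\le h_b(\epsilon)+\epsilon\log|\mathcal M|,\tag{1}$$
where $h_b$ is the binary entropy. To see this, couple the pairs optimally and condition on whether they agree.

If $M$ is a bit with conditional bias $\theta(E)$, then Pinsker's inequality and the $\chi^2$ bound give
$$\tfrac12\|\theta\|^2\le C(M|E)\le\|\theta\|^2.\tag{2}$$

We use the following consequence of [8, Lemma 1(iii)], which extends Hayashi's bound [13].

**Lemma 1.** Let $B_1,\dots,B_k$ be finite-valued and let $E$ be arbitrary. Let $h_1,\dots,h_k$ be independent universal$_2$ hash functions of asymptotic rates $r_1,\dots,r_k$. Suppose that $r(\mathcal U)<H(B_{\mathcal U}|E)$ for every nonempty $\mathcal U\subseteq[k]$. Then, for some $c>0$ and all large $n$,
$$C\big(h_1(B_1^n),\dots,h_k(B_k^n)\,\big|\,E^n,h_1,\dots,h_k\big)\le e^{-cn}.$$

### B. Output Statistics

Let $(X,E)$ be a pair of random variables, and let $B_1,\dots,B_k$ be quantizations of $E$, with $k\ge2$. A base station observes $X$ and terminal $t$ observes $B_t$. We assume:

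- **(A1)** $I(B_{\mathcal U};B_{[k]\setminus\mathcal U}|X)>0$ for every nonempty proper subset $\mathcal U$ of $[k]$.
- **(A2)** For some $b$, the variable $\Pr\{B_1=b|X\}$ is not a function of $E$.

Put $H_{\mathcal U}:=H(B_{\mathcal U}|B_{[k]\setminus\mathcal U},X)$. The parties have $L$ blocks of $n$ i.i.d. samples. We write $B_{t,j}$ for the length-$n$ sequence of terminal $t$ in block $j$.

In addition, terminal $t$ holds an input $V_t\in\mathcal V_t^m$, where $\mathcal V_t$ is a fixed finite set. The base station holds a map $\nu:\prod_t\mathcal V_t^m\to\{0,1\}^m$. Both $V=(V_1,\dots,V_k)$ and $\nu$ are functions of a variable $\Xi$ that is independent of the blocks and of the coins used below.

The *decoy scheme*, with parameters $r_1,\dots,r_k$ and $\delta$, is as follows.

1. The base station draws and publishes a seed $S$. It consists of independent, uniformly random functions $h_{t,j}$ with range $\mathcal M_t=[\lceil e^{nr_t}\rceil]$ and $g_j$ with range $\{0,1\}^m$, for $t\in[k]$ and $j\in[L]$.

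2. Each terminal $t\ge2$ publishes $F_{t,j}=h_{t,j}(B_{t,j},V_t)$ for every $j$. Terminal 1 privately draws $J$ uniformly from $[L]$. It publishes $F_{1,j}=h_{1,j}(B_{1,j},V_1)$ for $j=J$, and an independent uniform decoy $F_{1,j}\in\mathcal M_1$ for each $j\ne J$.

3. In block $j$, having observed $x^n$, the base station calls a tuple of sequences $b$ *typical* if
$$p(b_{\mathcal U}|b_{[k]\setminus\mathcal U},x^n)\ge e^{-n(H_{\mathcal U}+\delta)}\quad\text{for all nonempty }\mathcal U\subseteq[k].$$
A *candidate* is a pair $(b,v)$ with $b$ typical and $h_{t,j}(b_t,v_t)=F_{t,j}$ for all $t$. If there is a candidate, the base station takes the first one and publishes $F_{0,j}=\nu(v)\oplus g_j(b_1)$. Otherwise it publishes $m$ fresh uniform bits.

4. Terminal 1 outputs $F_{0,J}\oplus g_J(B_{1,J})$.

Write $F_t=(F_{t,j})_{j\in[L]}$. Let $\bar X$ consist of $X^{nL}$ and all coins of the base station, including $S$. Let $\bar E$ consist of $E^{nL}$ and all coins of terminal 1.

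**Lemma 2.** Under (A1) and (A2), there are positive constants $r_1,\dots,r_k,\delta,\mu$ such that, with $m=\lfloor\mu n\rfloor$ and $L=\lceil e^{6\delta n}\rceil$, the following hold as $n\to\infty$.

(i) Terminal 1 outputs $\nu(V)$ with probability tending to one.

(ii) $C(F_1,\dots,F_k|\bar X,\Xi)=o(n)$.

(iii) For every function $\Xi'$ of $\Xi$, we have $C(S,F_0|\bar E,\Xi')\le C(\nu(V)|\Xi')+o(n)$.

The proof is in Appendix A. The $o(n)$ terms are totals over all $L$ blocks, whereas the number of delivered bits is proportional to $n$.

## III. Optimality of Omniscience

### A. Model and Known Bounds

We use the cellular model of [8]. The base station observes $A_0^n$, and terminal $t\in\mathcal T=[T]$ observes $A_t^n$, with i.i.d. samples. Complements are taken in $\mathcal T$, and $A_{-t}:=A_{\mathcal T\setminus\{t\}}$. The parties exchange finite-valued public messages in any finite number of rounds, with transcript $\mathbf F$.

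Each terminal $t$ in a set $\mathcal S\subseteq\mathcal T$ computes a key $K_t\in\mathcal K_t$. The other terminals are helpers. A nonnegative tuple $R=(R_t)_{t\in\mathcal S}$ is achievable if the base station recovers the keys with vanishing error probability and
$$C(K_t|A_{-t}^n,\mathbf F)\to0,\qquad\liminf_{n\to\infty}\tfrac1nH(K_t)\ge R_t\qquad(t\in\mathcal S).$$
The capacity region $\mathcal C$ is the closure of the set of achievable tuples. Our results hold with or without private randomization. When it is allowed, a party's coins count as part of its observation.

Throughout, we assume
$$I(A_t;A_0,A_{-t})<\infty\qquad(t\in\mathcal S).\tag{F}$$
For $\mathcal U\subseteq\mathcal S$, define
$$\Phi(\mathcal U):=\sum_{t\in\mathcal U}\big[I(A_t;A_0,A_{\mathcal U^c},A_{\mathcal U\cap[t-1]})-I(A_t;A_{-t})\big],\tag{3}$$
$$\Psi(\mathcal U):=I(A_0;A_{\mathcal U}|A_{\mathcal U^c}).$$
When the differential entropies are finite,
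$$\Phi(\mathcal U)=\sum_{t\in\mathcal U}h(A_t|A_{-t})-h(A_{\mathcal U}|A_0,A_{\mathcal U^c}).$$

The *omniscience region* $\mathcal R_{\rm in}$ consists of all $R\ge0$ with $R(\mathcal U)\le\Phi(\mathcal U)$ for every $\mathcal U\subseteq\mathcal S$. The *cut-set region* $\mathcal R_{\rm out}$ is defined in the same way from $\Psi$. These are the inner and outer bounds of [8, Theorem 4].

Our second assumption excludes common functions in the sense of Gács and Körner [14].

**(N)** For each $\mathcal U\subseteq\mathcal S$, every variable that is both a function of $(A_0,A_{\mathcal U^c})$ and a function of $A_{\mathcal T}$ is a function of $A_{\mathcal U^c}$.

By Fubini's theorem, (N) holds whenever the source has a positive density with respect to a product measure. Every nonsingular scalar or vector Gaussian source satisfies (F) and (N), as does every finite source of full support.

### B. Two Private Keys with a Helper

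**Theorem 3.** Let $\mathcal T=\{1,2,3\}$ and $\mathcal S=\{1,2\}$, and assume (F) and (N). Then $\mathcal C=\mathcal R_{\rm in}$ if and only if
$$I(A_1;A_2|A_3)=0\quad\text{or}\quad I(A_1;A_2|A_0,A_3)=0.$$
If both quantities are positive, the sum capacity strictly exceeds $I(A_0;A_1,A_2|A_3)-I(A_1;A_2|A_3)$.

The new assertion is necessity. Sufficiency of the first condition is [8, Corollary 3]. Sufficiency of the second appears in [6, Section IV] for finite sources without a helper.

If $I(A_0;A_t|A_3)<I(A_1;A_2|A_3)$ for some $t\in\{1,2\}$, generating a single key already beats the omniscience sum constraint. The substance of the theorem lies in the remaining sources, where time sharing between single keys gives no improvement.

Assumption (N) cannot be dropped. Let $U_0,U_1,U_2$ be independent fair bits and let $A_3$ be constant. Take $A_1=(U_0,U_1)$, $A_2=(U_0,U_2)$ and $A_0=(U_0,U_1\oplus U_2)$. Neither Markov condition holds, yet $\mathcal C=\mathcal R_{\rm in}$ by [5, Theorem 4].

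### C. Generalization to the Cellular Model

Consider partitions of $\mathcal S$ whose parts have mutually independent observations given $(A_0,A_{\mathcal S^c})$. The common refinement of two such partitions is another, so there is a finest one. We call its parts *groups*.

**Theorem 4.** Under (F) and (N), the following are equivalent.

(a) $\mathcal C=\mathcal R_{\rm in}$.

(b) $\mathcal R_{\rm in}=\mathcal R_{\rm out}$.

(c) For every group $\mathcal G$, the variables $(A_t)_{t\in\mathcal G}$ are mutually independent given $A_{\mathcal G^c}$.

If a group $\mathcal G$ violates (c), then some $R\in\mathcal C$ has $R(\mathcal G)>\Phi(\mathcal G)$.

The proof is in Section IV. Theorem 3 is a special case. There the groups are singletons if $I(A_1;A_2|A_0,A_3)=0$, and otherwise $\{1,2\}$ is the only group.

### D. Size of the Gain for Gaussian Sources

The decoy scheme uses exponentially many blocks, so its gain per sample can be tiny. Additive structure permits an explicit gain.

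Let $\mathcal T=\mathcal S=\{1,2\}$. Let $A_1,A_2$ be jointly Gaussian with zero means, unit variances and correlation $\rho\in(0,1)$. Let $A_0=A_1+A_2+N$, where $N$ is independent centered Gaussian noise of variance $\tau>0$. Write $C_{\rm sum}$ for the sum capacity, $\Phi=\Phi(\{1,2\})$, and
$$\lambda:=\frac{\rho^2\tau}{(1+\rho)^2+\tau}.$$

**Theorem 5.**

(i) If $\tau<1-\lambda-\frac{(1+\rho)^2}{2+2\rho+\tau}$, then
$$C_{\rm sum}\ge\Phi-\tfrac12\log(1-\lambda).$$

(ii) If $\rho\tau<1-\rho^2$, then
$$C_{\rm sum}\le\Phi-\log\Big(1-\frac{\rho\tau}{1-\rho^2}\Big).$$
Under the same condition, protocols with a silent base station have sum rate at most $\Phi$, whatever the number of rounds.

Both conditions hold for small $\tau$. Hence $C_{\rm sum}=\Phi+\Theta(\tau)$ as $\tau\to0$ with $\rho$ fixed. At $\rho=0.2$ and $\tau=0.45$, part (i) recovers about 23% of the gap between the two sum-rate bounds of [8]. The proof is in Section V.

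## IV. Proof of Theorem 4

### A. Preliminaries

Fix $\mathcal G\subseteq\mathcal S$ of size $k\ge2$, relabelled as $[k]$, and put
$$W=A_{\mathcal G^c},\qquad X=(A_0,W),\qquad E=A_{\mathcal T}.$$
A *preliminary exchange* on $\ell$ samples is a protocol with the following finite-valued messages, in this order. Any of them may be empty.

1. The terminals outside $\mathcal G$ publish functions of their observations.
2. The base station publishes $S$.
3. Each $t\in\mathcal G$ publishes $F_t$.
4. The base station publishes $F_0$.
5. Terminal 1 publishes $F_*$.

Its *gain* is
$$\Lambda:=C(F_*|A_{-1}^\ell)-C(F_{\mathcal G},F_*|X^\ell)-k\,C(S,F_0|E^\ell).\tag{4}$$

**Lemma 6.** Under (F), we have $\mathcal R_{\rm in}\subseteq\mathcal C\subseteq\mathcal R_{\rm out}$. For every deterministic preliminary exchange, some $R\in\mathcal C$ satisfies $R(\mathcal G)\ge\Phi(\mathcal G)+\Lambda/\ell$.

The proof is in Appendix B. It runs the omniscience scheme after the exchange, on the same samples, so no sample is discarded.

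### B. Sufficiency

By the chain rule,
$$\Psi(\mathcal U)-\Phi(\mathcal U)=\sum_{t\in\mathcal U}I(A_t;A_{\mathcal U\setminus[t]}|A_{\mathcal U^c},A_{\mathcal U\cap[t-1]}).$$
Under (c), this vanishes whenever $\mathcal U$ lies within one group.

If $t$ belongs to a group $\mathcal G$, the first mutual information in (3) is unchanged when observations from other groups are added to its second argument. Therefore
$$\Phi(\mathcal U)=\sum_{\mathcal G}\Phi(\mathcal U\cap\mathcal G)=\sum_{\mathcal G}\Psi(\mathcal U\cap\mathcal G).$$
This gives $\mathcal R_{\rm out}\subseteq\mathcal R_{\rm in}$. With Lemma 6, we obtain (c) ⇒ (b) ⇒ (a).

It remains to find a deterministic exchange with $\Lambda>0$ when a group $\mathcal G=[k]$ violates (c).

### C. Choice of the Final Message

Since (c) fails, we may label the terminals so that $I(A_1;A_{-1}|W)>0$.

The conditional law of $A_{\mathcal G}$ given $X$ equals its conditional law given $(A_0,A_{\mathcal S^c})$. Hence $\mathcal G$ cannot be split into two parts that are independent given $X$. We can therefore choose quantizations $B_t$ of $A_t$, for $t\in\mathcal G$, fine enough that (A1) holds and $I(B_1;A_{-1}|W)>0$.

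Suppose that (A2) fails. By (N), the conditional law of $B_1$ given $X$ is then a function of $W$. The exchange consisting only of $F_*=B_1$ has
$$\Lambda=H(B_1|W)-H(B_1|A_{-1})>0.$$
We may thus assume (A2).

Choose a measurable set $\mathcal D$ such that
$$\psi:=1\{A_1\in\mathcal D\}-\Pr\{A_1\in\mathcal D|W\}$$
satisfies $\|\mathbb E[\psi|A_{-1}]\|>0$. Consider the bounded operator
$$L^2(A_0,A_{\mathcal T})\to L^2(X)\oplus L^2(E),\qquad w\mapsto\big(\mathbb E[w|X],\mathbb E[w|E]\big).$$
Its adjoint is $(f,g)\mapsto f+g$. By (N), the kernel of the adjoint consists of the pairs $(f,-f)$ with $f$ a function of $W$. Since $\mathbb E[\psi|W]=0$, the pair $(-\mathbb E[\psi|X],0)$ is orthogonal to this kernel. It therefore lies in the closure of the range.

Consequently we can make $\|\mathbb E[w+\psi|X]\|$ and $\|\mathbb E[w|E]\|$ arbitrarily small together. Also $\|\mathbb E[w|A_{-1}]\|\le\|\mathbb E[w|E]\|$. So some $w$ satisfies
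$$\|\mathbb E[w+\psi|A_{-1}]\|^2>2\|\mathbb E[w+\psi|X]\|^2+8k\|\mathbb E[w|E]\|^2.\tag{5}$$

This inequality is strict and homogeneous in $(w,\psi)$. After approximation in $L^2$ and scaling, we may assume that there are quantizations $Q_t$ of the $A_t$ such that:

- $w$ is a function of $(Q_0,Q_{\mathcal T})$;
- $\psi$ is a function of $(Q_1,Q_{\mathcal G^c})$;
- both take rational values in $[-1,1]$.

Choose an integer $d$ for which $d(1+w)/2$ is integer-valued. Give the base station and terminal 1 independent uniform coins $U_0,U_1\in\{0,\dots,d-1\}$, and define
$$Y:=1\big\{(U_0+U_1)\bmod d<d(1+w)/2\big\}.$$
Given all source variables and either one of the two coins, $Y$ has bias $w$.

Let $Z$ equal $Y$ with probability $1/2$. Otherwise, let $Z$ be a fresh bit of bias $\psi$. Terminal 1 can compute $Z$ from $(Y,Q_1,Q_{\mathcal G^c})$ and a further finite uniform coin $U_1'$. Given all source variables and $U_0$, the bias of $Z$ is $(w+\psi)/2$. By (2) and (5),
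$$\gamma:=C(Z|A_{-1})-C(Z|X,U_0)-k\,C(Y|E,U_1,U_1')>0.\tag{6}$$

### D. Coding Strategy and Analysis

For now, let the base station and terminal 1 use private coins and know $W$ exactly. In (4), include the base station's coins in $X^\ell$ and the coins of terminal 1 in $E^\ell$. We remove these idealizations in the next subsection.

Take $\ell=m+nL$ samples. Let $\Xi$ consist of all source variables and coins $U_0,U_1,U_1'$ for the first $m$ samples. Set
$$V_1=(Q_1^m,U_1^m),\qquad V_t=Q_t^m\quad(2\le t\le k).$$
From $(X^m,U_0^m)$, the base station knows the map $\nu$ for which $\nu(V)=Y^m$. Run the decoy scheme on the other $nL$ samples.

Terminal 1 then computes $Z^m$, using its output in place of $Y^m$, and publishes the result as $F_*$. By Lemma 2(i), $F_*=Z^m$ with probability tending to one. Thus $H(F_*|Z^m)$ and $H(Z^m|F_*)$ are $o(n)$, and replacing $F_*$ by $Z^m$ in (4) changes it by $o(n)$.

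The first term of (4) satisfies
$$C(F_*|A_{-1}^\ell)\ge m\,C(Z|A_{-1})-o(n).\tag{7}$$
Since $Z^m$ is a function of $\Xi$, the chain rule and Lemma 2(ii) give
$$\begin{aligned}C(F_{\mathcal G},F_*|X^\ell)&\le m\,C(Z|X,U_0)+C(F_{\mathcal G}|\bar X,\Xi)+o(n)\\&=m\,C(Z|X,U_0)+o(n).\end{aligned}\tag{8}$$
Lemma 2(iii), with $\Xi'=(E,U_1,U_1')^m$, gives
$$C(S,F_0|E^\ell)\le m\,C(Y|E,U_1,U_1')+o(n).\tag{9}$$
Combining (6)–(9) yields $\Lambda\ge\gamma\lfloor\mu n\rfloor-o(n)$. Fix $n$ so large that $\Lambda>0$. From now on, all messages and coins have fixed finite alphabets.

### E. Removing the Idealizations

*Knowledge of $W$.* Let the terminals outside $\mathcal G$ first publish quantizations of their observations that refine $Q_{\mathcal G^c}$. Only the reply $F_0$ uses $W^\ell$ beyond $Q_{\mathcal G^c}^\ell$.

This reply is a finite-valued function of $W^\ell$ and of data available to the base station. By martingale convergence, the base station can compute it with error probability tending to zero as the published quantizations are refined. By (1), $\Lambda$ remains positive for sufficiently fine quantizations.

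*Private coins.* By (A1), $A_1$ is not a function of $X$. By (A2), $A_0$ is not a function of $E$. Each therefore has a quantization of positive conditional entropy.

Take two further disjoint sets of $n'$ samples. By Lemma 1, there are deterministic hash functions with the following properties.

- On the first set, the base station extracts its coins, with $C(\text{coins}|E^{n'})\to0$.
- On the second set, terminal 1 extracts its coins, with $C(\text{coins}|X^{n'})\to0$.

In the second term of (4), conditioning on $X^{n'}$ from the first set is equivalent to conditioning on the base station's extracted coins. By Pinsker's inequality, the two sets of coins are asymptotically uniform and independent of $X^{n'}$ from the second set. So, by (1), this term converges to its previous value as $n'\to\infty$.

The third term converges by the same argument with the roles exchanged. Omitting the extra samples from the conditioning can only lower the first term, and the resulting quantity also converges to its previous value.

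For large $n'$ we therefore have a deterministic exchange with $\Lambda>0$. Lemma 6 gives $R\in\mathcal C$ with $R(\mathcal G)>\Phi(\mathcal G)$. This proves (a) ⇒ (c) and the last assertion of the theorem. ∎

## V. Proof of Theorem 5

### A. Achievability

Put $G:=N-\tau A_1/(1+\rho)$. A covariance calculation shows that $G$ is independent of $A_0$, and that its squared correlation with $A_2$ is $\lambda$. Hence $I(G;A_2)=-\frac12\log(1-\lambda)$. The hypothesis of part (i) says that
$$v:=\operatorname{Var}(A_2|A_0,G)>\tau.$$
We arrange for terminal 1 to learn the noise $N$ and publish a quantization of $G$.

Fix a quantizer $q$ with finitely many intervals as cells. For a prime $p$, let $\Delta=p^{-1/2}$ and define the following elements of $\mathbb F_p$:
$$B_0=\lfloor A_0/\Delta\rfloor\bmod p,\qquad B_2=\lfloor A_2/\Delta\rfloor\bmod p,\qquad B=B_0-B_2.$$
Write $\eta(s)=\frac12\log(2\pi es)-\log\Delta$.

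The integer $\lfloor A_0/\Delta\rfloor-\lfloor A_2/\Delta\rfloor$ is within one of $(A_1+N)/\Delta$. Since $p\Delta\to\infty$, the pair $(B,A_1)$ determines $N$ to within $\Delta$ with probability tending to one. So there is a function $Z$ of $(B,A_1)$, with the same alphabet as $q$, such that $\Pr\{Z\ne q(G)\}\to0$ as $p\to\infty$.

An integer variable of variance $s$ has entropy at most $\frac12\log(2\pi e(s+1/12))$ [15]. Therefore, as $p\to\infty$,
$$H(B|A_1)\le\eta(\tau)+o(1).\tag{10}$$

A Gaussian variable of variance $s$, quantized with step $\Delta$, has entropy at least $\eta(s)$. Reduction modulo $p$ loses $o(1)$ uniformly in the mean, because the number of wraps measured from the mean has vanishing second moment. Since also $H(Z|G)\to0$, we obtain
$$H(B_0|A_1,A_2)\ge\eta(\tau)-o(1),\qquad H(B_2|A_0,Z)\ge\eta(v)-o(1).\tag{11}$$

Fix $0<\epsilon<\frac12\log(v/\tau)$ and put $r=\eta(\tau)+\epsilon$. For large $p$, (10) and (11) give
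$$H(B|A_1)<r<H(B_2|A_0,Z),\qquad 0<r-2\epsilon<H(B_0|A_1,A_2).$$

Let $M$ be a uniformly random matrix over $\mathbb F_p$ with $n$ columns and $\lceil nr/\log p\rceil$ rows. Terminal 2 publishes $F_2=MB_2^n$, and the base station publishes $F_0=MB_0^n$. Terminal 1 recovers $B^n$ from $F_0-F_2$ and $A_1^n$ by Slepian–Wolf decoding [16], and publishes its resulting value of $Z^n$ as $F_*$.

Lemma 1 gives $C(F_2|A_0^n,Z^n,M)\to0$. Applying it to the first $\lfloor n(r-2\epsilon)/\log p\rfloor$ rows gives
$$C(F_0|A_1^n,A_2^n,M)\le2\epsilon n+o(n).$$
Hence some fixed matrix yields
$$\Lambda/n\ge I(Z;A_2)-I(Z;A_0)-4\epsilon-o(1).$$
Apply Lemma 6. Then let $n\to\infty$, $p\to\infty$ and $\epsilon\to0$, and finally refine $q$. This gives $C_{\rm sum}\ge\Phi+I(G;A_2)$.

### B. Converse

Let $s=(1-\rho^2)/\rho>\tau$. Let $\tilde A=A_0+N'$, where $N'$ is independent Gaussian noise of variance $s-\tau$. The conditional precision matrix of $(A_1,A_2)$ given $\tilde A$ has off-diagonal entry $-\rho/(1-\rho^2)+1/s=0$. Thus $A_1-\tilde A-A_2$ is a Markov chain, and the chain rule gives
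$$I(A_0;A_1,A_2|\tilde A)+I(A_1;\tilde A|A_2)+I(A_2;\tilde A|A_1)=\Phi.\tag{12}$$

Consider keys $K=(K_1,K_2)$ that achieve $(R_1,R_2)$. Their lengths are $O(n)$ by the converse in Appendix B. Secrecy implies
$$n(R_1+R_2)\le H(K|\tilde A^n,\mathbf F)+I(K;\tilde A^n|\mathbf F)+o(n).$$
Conditioning on successive public messages does not increase $I(A_0^n;A_1^n,A_2^n|\tilde A^n)$. By Fano's inequality, the first term is therefore at most $nI(A_0;A_1,A_2|\tilde A)+o(n)$.

Since $K_1$ is a function of $(A_1^n,\mathbf F)$, secrecy also gives
$$\begin{aligned}I(K;\tilde A^n|\mathbf F)&\le I(K_1;\tilde A^n,A_2^n,\mathbf F)+I(K_2;\tilde A^n,A_1^n,\mathbf F)\\&\le I(K_1,\mathbf F;\tilde A^n|A_2^n)+I(K_2,\mathbf F;\tilde A^n|A_1^n)+o(1).\end{aligned}$$

If the base station is silent, $(K,\mathbf F)$ is determined by the two terminals. The last two mutual informations are then at most $nI(A_1;\tilde A|A_2)$ and $nI(A_2;\tilde A|A_1)$. So (12) gives $R_1+R_2\le\Phi$.

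In general, each of these two bounds increases by
$$nI(A_0;\tilde A|A_1,A_2)=\tfrac n2\log\frac{s}{s-\tau},$$
which proves part (ii). ∎

## VI. Conclusion

Omniscience is always optimal for a single private key from a finite source [3]. For several mutually private keys, and sources satisfying (F) and (N), we have shown that it is optimal exactly when it meets the cut-set bound.

We have not determined the capacity region of the remaining sources. A concrete next question is the behavior of $(C_{\rm sum}-\Phi)/\tau$ as $\tau\to0$ in Theorem 5. Our bounds place its limit points between $\rho^2/(2(1+\rho)^2)$ and $\rho/(1-\rho^2)$. Another is to extend the characterization to sources that violate (N).

## Appendix

### A. Proof of Lemma 2

**Choice of constants.** Write $H=H_{[k]}$. Let $r_t^0$ be the average, over all orderings of $[k]$, of the entropy of $B_t$ given $X$ and the variables that precede it. Then $r^0([k])=H$.

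Let $\mathcal U$ be nonempty and proper. Every ordering assigns total rate at least $H_{\mathcal U}$ to $\mathcal U$. By (A1), an ordering that lists $\mathcal U$ first assigns strictly more. Applying this also to the complement gives
$$H_{\mathcal U}<r^0(\mathcal U)<H(B_{\mathcal U}|X).$$

With $p_1(b|x)=\Pr\{B_1=b|X=x\}$, put
$$\phi(x,e,b):=p_1(b|x)-\mathbb E[p_1(b|X)|E=e],\qquad\sigma:=\sum_b\mathbb E\operatorname{Var}\big(p_1(b|X)\,\big|\,E\big).$$
Then $|\phi|\le1$, and $\sigma>0$ by (A2).

Choose $c\in(0,\sigma^2/8]$ small enough that:

- $r^0(\mathcal U)\ge H_{\mathcal U}+2c$ for every nonempty proper $\mathcal U$;
- Lemma 1 holds with exponent $c$ for random binning of $B_2,\dots,B_k$ at rates $r_2^0,\dots,r_k^0$, with side information $X$.

Set $\delta=c/8$, $r_1=r_1^0+3\delta$, and $r_t=r_t^0$ for $t\ge2$. Set $\mu=\delta/\log(2\prod_t|\mathcal V_t|)$. Then both $2^m$ and the number of input tuples are at most $e^{\delta n}$.

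For a nonempty $\mathcal U$, consider the pairs $(b,v)$ with $b$ typical that agree with the true values outside $\mathcal U$. There are at most $e^{n(H_{\mathcal U}+2\delta)}$ of them, and
$$e^{n(H_{\mathcal U}+2\delta)}e^{-nr(\mathcal U)}\le\begin{cases}e^{-cn},&\mathcal U\ne[k],\\e^{-\delta n},&\mathcal U=[k].\end{cases}\tag{13}$$

**Claim (i).** In block $J$, the true sequences are typical with probability tending to one. A pair that differs from the truth exactly at the terminals in $\mathcal U$ matches all hashes with probability at most $e^{-nr(\mathcal U)}$. By (13), the truth is the only candidate with probability tending to one.

**Claim (ii).** In this part, $P$ denotes conditional probability given $(\bar X,\Xi)$. Let $M_j=h_{1,j}(B_{1,j},V_1)$ be the genuine hash of terminal 1 in block $j$, and let $M_j'=(F_{t,j})_{t\ge2}$. Define
$$\beta_j(f):=|\mathcal M_1|\,P(M_j=f|M_j').$$
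The blocks are independent under $P$. So, given all the $M_j'$, the density of $F_1$ with respect to the uniform law is $L^{-1}\sum_j\beta_j(f_j)$.

For a decoy, $\beta_j(F_{1,j})$ has conditional mean one. Jensen's inequality over the decoys gives
$$\begin{aligned}C(F_1,\dots,F_k|\bar X,\Xi)&=\sum_jC(M_j'|\bar X,\Xi)+\mathbb E\log\frac1L\sum_j\beta_j(F_{1,j})\\&\le Le^{-cn}+\mathbb E\log\Big(1+\frac{\beta_J(M_J)}L\Big).\end{aligned}\tag{14}$$
The first term vanishes as $n\to\infty$.

The variable $\beta_J(M_J)$ has the same law as $\beta_j(M_j)$ for any fixed $j$. Let $\mathbf B=(B_{t,j})_{t\in[k]}$. With probability tending to one, the following all hold at the realized values:
$$P(M_j')\ge\frac{e^{-\delta n}}{\prod_{t\ge2}|\mathcal M_t|},\qquad P(\mathbf B)\le e^{-n(H-\delta)},\qquad P(\mathbf B|M_j,M_j')\ge\tfrac12.$$
The first follows by counting and the second from the law of large numbers. For the third, the proof of Claim (i) gives an estimator of $\mathbf B$ from the genuine hashes with error probability $\epsilon_n\to0$. By Markov's inequality, its output is correct and has posterior probability at least $1/2$, except with probability at most $3\epsilon_n$.

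Since $P(M_j,M_j')=P(\mathbf B)/P(\mathbf B|M_j,M_j')$, these three bounds imply
$$\beta_j(M_j)\le2e^{-n(H-2\delta)}\prod_t|\mathcal M_t|\le2^{k+1}e^{5\delta n}\le L$$
for large $n$. We always have $\beta_j\le|\mathcal M_1|=e^{O(n)}$. The last term of (14) is therefore at most $\log2+o(n)$.

**Claim (iii).** The seed is uniform and independent of $(\bar E,\Xi)$, and $J$ is part of $\bar E$. Given $(\bar E,\Xi,S)$, the replies in different blocks are independent. By the chain rule and symmetry,
$$C(S,F_0|\bar E,\Xi')\le C(F_{0,J}|\bar E,\Xi',S)+(L-1)\,C(F_{0,1}|\bar E,\Xi,S,J\ne1).\tag{15}$$
The pad $g_J(B_{1,J})$ is determined by $(\bar E,S)$. By Claim (i) and (1), the first term is at most $C(\nu(V)|\Xi')+o(n)$.

It remains to treat a decoy block, with samples $(X^n,E^n)$. Draw a conditionally independent copy $\tilde X^n$ of $X^n$ given $E^n$. Run the base station's rule on both copies, with the same received messages, seed and map $\nu$, but with independent fresh bits.

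Let $O,\tilde O$ be the two replies. Let $\hat B,\tilde B$ be the components $b_1$ of the two chosen candidates, when they exist. Let $\kappa$ be the probability that both exist and $\hat B=\tilde B$.

The candidates do not depend on $g_1$. Outside this collision event, the replies therefore agree with probability $2^{-m}$. By Jensen's inequality,
$$C(F_{0,1}|\bar E,\Xi,S,J\ne1)\le\log\big(2^m\Pr\{O=\tilde O\}\big)\le2^m\kappa.\tag{16}$$

To bound $\kappa$, define the random set
$$\mathcal H:=\Big\{b^n:\sum_{i=1}^n\phi(X_i,E_i,b_i)\ge n\sigma/2\Big\}.$$
A collision requires that $\tilde B\in\mathcal H$, or that $\hat B$ exists and lies outside $\mathcal H$.

*The first event.* Condition on $(\bar E,\Xi,S,\tilde X^n)$. Then $\tilde B$ is fixed, and the summands in the definition of $\mathcal H$ are independent with mean zero. Hoeffding's inequality bounds the probability by $e^{-n\sigma^2/8}\le e^{-cn}$.

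*The second event.* Condition on $(X^n,E^n,\Xi)$. To a pair $(b,v)$, associate the set $\mathcal U$ consisting of terminal 1 and all $t\ge2$ at which the pair differs from the truth. Because the message of terminal 1 is a decoy, the pair matches all messages with probability at most $e^{-nr(\mathcal U)}$.

By (13), each proper $\mathcal U$ contributes at most $e^{-cn}$ to the union bound. By typicality, the pairs with $\mathcal U=[k]$ and $b_1\notin\mathcal H$ contribute at most
$$e^{\delta n}\sum_{b:\,b_1\notin\mathcal H}p(b|X^n)\,e^{n(H+\delta)}e^{-n(H+3\delta)}\le\sum_{b_1\notin\mathcal H}p_1(b_1|X^n).$$
The expectation of the right side is $\Pr\{B'^n\notin\mathcal H\}$, where $B'$ is drawn from $p_1(\cdot|X)$ independently of $E$ given $X$. Since $\mathbb E\,\phi(X,E,B')=\sigma$, Hoeffding's inequality again gives the bound $e^{-cn}$.

Thus $\kappa\le(2^k+2)e^{-cn}$. By (16), the second term of (15) is $O(e^{(7\delta-c)n})=o(1)$. ∎

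### B. Proof of Lemma 6

The first two steps are the arguments of [8], written for general alphabets.

**Inner bound.** For quantizations $B_t$ of the $A_t$, put
$$\Phi_q(\mathcal U)=\sum_{t\in\mathcal U}H(B_t|A_{-t})-H(B_{\mathcal U}|B_0,B_{\mathcal U^c}).$$
This function is submodular. Written as in (3), it converges to $\Phi$ along refining quantizations that generate the $\sigma$-fields, by (F) and the approximation theorem for mutual information [17]. Hence $\Phi$ is submodular too.

Let $R\ge0$ satisfy $R(\mathcal U)\le\Phi(\mathcal U)$ for every subset $\mathcal U$ of its support. Fix $\epsilon\in(0,1)$. For fine quantizations, $R'=(1-\epsilon)R$ satisfies $R'(\mathcal U)<\Phi_q(\mathcal U)$ for all nonempty such $\mathcal U$.

Terminals outside the support publish $B_t^n$. Each terminal $t$ in the support publishes a random bin index of $B_t^n$ at rate $H(B_t|A_{-t})-R_t'-\epsilon'$. It keeps an independent hash of rate $R_t'$ as its key.

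For small $\epsilon'>0$, the Slepian–Wolf conditions [16] hold at the base station. Secrecy follows from Lemma 1 applied to the pair consisting of the bin index and the key, since all other messages are functions of $A_{-t}^n$. Fixing good hash functions and letting $\epsilon\to0$ shows that $R\in\mathcal C$.

**Outer bound.** Fix $\mathcal U\subseteq\mathcal S$. Each message is a function of earlier messages and one of $A_0^n$, $A_{\mathcal U}^n$ and $A_{\mathcal U^c}^n$. By induction over the messages,
$$I(A_0^n;A_{\mathcal U}^n|A_{\mathcal U^c}^n,\mathbf F)\le n\Psi(\mathcal U).$$
Secrecy gives
$$H(K_{\mathcal U}|A_{\mathcal U^c}^n,\mathbf F)\ge\sum_{t\in\mathcal U}H(K_t|A_{-t}^n,\mathbf F)\ge\sum_{t\in\mathcal U}\log|\mathcal K_t|-o(1).$$
Fano's inequality then yields $(1-o(1))\sum_{t\in\mathcal U}\log|\mathcal K_t|\le n\Psi(\mathcal U)+O(1)$.

**A tuple with sum at least $\Phi(\mathcal G)$.** Choose $\mathcal U^*\subseteq\mathcal G$ maximizing $\Phi$, and set
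$$R_t=\Phi(\mathcal U^*\cap[t])-\Phi(\mathcal U^*\cap[t-1]).$$
By submodularity, $R_t\ge\Phi(\mathcal U^*)-\Phi(\mathcal U^*\setminus\{t\})\ge0$ for $t\in\mathcal U^*$, and $R(\mathcal U)\le\Phi(\mathcal U)$ for $\mathcal U\subseteq\mathcal U^*$. The first step shows that $R\in\mathcal C$, and $R(\mathcal G)=\Phi(\mathcal U^*)\ge\Phi(\mathcal G)$.

**Effect of the exchange.** Let $F$ be the transcript of the exchange. Repeating it on independent sets of $\ell$ samples gives the memoryless source $A_t'=(A_t^\ell,F)$, for $0\le t\le T$, which also satisfies (F).

Apply the identity
$$I(A,F;D,F)=I(A;D)+I(A;F|D)+H(F|A)$$
to each term of (3). The function $\Phi'$ of the new source then satisfies
$$\Phi'(\mathcal G)=\ell\,\Phi(\mathcal G)+H(F|X^\ell)-\sum_{t\in\mathcal G}I(F;A_t^\ell|A_{-t}^\ell).\tag{17}$$

Expand $I(F;A_t^\ell|A_{-t}^\ell)$ message by message.

- Messages from terminals other than $t$ contribute zero.
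- The message $F_t$ contributes at most the logarithm of its alphabet size.
- For $t=1$, the message $F_*$ contributes at most $H(F_*|A_{-1}^\ell)$.
- The base station contributes at most $C(S|E^\ell)+C(F_0|E^\ell,S)=C(S,F_0|E^\ell)$, because every message before $F_0$ is a function of $(E^\ell,S)$.

Also $H(F|X^\ell)\ge H(F_{\mathcal G},F_*|X^\ell)$. Substituting in (17) gives $\Phi'(\mathcal G)\ge\ell\,\Phi(\mathcal G)+\Lambda$. Apply the previous step to the new source and divide the rates by $\ell$. ∎
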